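# Learning from Greedy Solutions: Tight Ratios of $(1-1/e)^2$ and $\frac58\ln^2 n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data for learned combinatorial solvers are often labelled by an approximation algorithm. We ask how much of that algorithm's guarantee can be learned from its input-solution pairs when the objective is unknown, and we answer the question exactly for the greedy algorithm. If one-way functions exist, the best ratio of a polynomial-time learner is $(1-1/e)^2$ for maximum coverage with unknown weights, and $(\frac58+o(1))\ln^2 n$ for set cover with unknown costs. The lower bounds hold against every efficient learner, on explicit instances with noiseless labels. The set cover threshold is strictly below the square of the greedy ratio, and attaining it takes a new learner. In both problems the loss is purely computational, and it disappears if the data record the order in which greedy made its picks. The main tool is a way to make greedy run a secret computation that is visible only in that order.

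## 1 Introduction

In an undetermined stochastic combinatorial optimization (USCO) problem, introduced by Tong [1], the objective is an expectation under an unknown distribution. The learner sees past inputs together with $\alpha$-approximate solutions, but never an objective value. The aim is to carry the approximation guarantee over to new inputs. Tong shows that the hypothesis space of USCO-Solver contains a predictor with ratio about $\alpha^2/2$. That predictor is built from the unknown distribution, and training is not shown to find it.

The basic question is whether the square is real. Training solutions are not adversarial $\alpha$-approximations. They come from a specific algorithm, such as greedy in the coverage experiments of [1]. Greedy is simple, deterministic and known to the learner, and only its numerical parameters are hidden. One might therefore expect to learn to do as well as greedy. We show that this is impossible, and we determine what can be done instead.

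**Maximum coverage.** No polynomial-time learner trained on greedy solutions beats $(1-1/e)^2\approx0.40$, even with small constant probability (Theorem 3). This ratio is attainable (Theorem 1). The lower bound applies to the stochastic set cover model of [1].

**Set cover.** Multiplying the ratios of the teacher and the oracle gives $\ln^2 n$, but this is not the threshold. A learner that uses the overlaps within each training solution attains $\frac58\ln^2n+O(\ln n)$ (Theorem 1). The constant $\frac58$ is optimal (Theorem 4).

**The source of the loss.** The full greedy guarantee can be learned from polynomially many samples in exponential time. It can be learned in polynomial time if the picks are listed in order. For coverage, it can also be learned from the unordered outputs of another $(1-1/e)$-approximation algorithm (Theorem 2). Thus two algorithms with the same optimal ratio can produce training data of provably different value.

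| Training solutions | Learner | Maximum coverage | Set cover |
|---|---|---|---|
| Greedy, as sets | polynomial time | $(1-1/e)^2$, **tight** | $\frac58\ln^2n$, **tight** |
| Greedy, as sets | unbounded time | $1-1/e$ | $\ln n$ |
| Greedy, as sequences | polynomial time | $1-1/e$ | $\ln n$ |
| Convex rounding, as sets | polynomial time | $1-1/e$ | not studied |

*Table 1: Learnable ratios, up to lower-order terms.*

**Supplementary material.** All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Undetermined covering problems

Both problems concern bipartite graphs between a set $L$ of *nodes* and a set of *targets*. We write $N(\cdot)$ for neighborhoods, and $w(S)$ for the sum of a vector $w$ over a set $S$.

**Maximum coverage (MC).** A graph $G=(L,R,E)$ is known, and the target weights $w\in\{0,\dots,W\}^R$ are unknown. An input $x=(R^*,k)$ consists of a set $R^*\subseteq R$ and a budget $k\le|L|$. A solution is a set $y\subseteq L$ of size at most $k$. We maximize $F(x,y,w)=w(N(y)\cap R^*)$.

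**Set cover (SC).** The node costs $w\in\{1,\dots,W\}^L$ are unknown. An input $x$ is a graph between $L$ and at most $n$ targets, none of them isolated. A solution is a set $y\subseteq L$ covering all targets. We minimize $F(x,y,w)=w(y)$.

These are USCO problems. A configuration is a set of live targets or a cost vector, and $w$ is proportional to its mean. In both cases
$$F(x,y,w)=w^{\mathsf T}\mathcal K(x,y),$$
where $\mathcal K(x,y)\in\{0,1\}^d$ indicates the covered targets or the chosen nodes. Let $\mathcal W$ be $[0,W]^d$ for MC and $[1,W]^d$ for SC. We write $\mathrm{OPT}(x)$ for the optimum under $w$, and we exclude inputs with optimum zero. Hence $\mathrm{OPT}(x)\ge1$.

**Greedy.** Give nodes unit cost in MC, and give targets unit weight in SC. The *score* of a node is the weight of its uncovered targets divided by its cost. Greedy repeatedly picks an unpicked node of highest score, breaking ties by smallest index. It stops after $k$ picks in MC, and when every target is covered in SC. Its ratios are $1-1/e$ and $\ln n+1$ [2, 3]. Both are essentially optimal when $w$ is known, unless P = NP [4, 5, 6].

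### 2.2 Learning settings

Inputs come from an unknown distribution $\mathcal D$. The learner receives independent pairs $(x_1,y_1),\dots,(x_m,y_m)$, where $y_i$ is the *set* returned by greedy on $x_i$ under $w$. It then receives a fresh $x\sim\mathcal D$ and outputs a solution $\hat y$. Its *ratio* is
$$\mathbb E[F(x,\hat y,w)]\,/\,\mathbb E[\mathrm{OPT}(x)],\tag{1}$$
where the expectations include the samples and the learner's coins.

A learner is *efficient* if its sample size and running time are polynomial in $W$ and in the problem size, which is $|L|+|R|$ or $|L|+n$. No restriction is placed on the form of its predictor.

Our lower bounds assume one-way functions secure against polynomial-size circuits. These yield pseudorandom generators and pseudorandom functions with the same security [10, 11].

## 3 A learning framework

### 3.1 The solver

An efficient algorithm cannot always match the value of a training solution, so the solver competes with a weaker *benchmark*. This is an efficiently computable vector $\mathbf b(x,y)\in[0,B]^d$, with $B\ge1$. The solver also uses an algorithm $\mathcal O(x,w')$ that returns a solution for given parameters $w'$. Let $\varsigma=1$ for MC and $\varsigma=-1$ for SC.

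- **Step 1.** Choose any $w_1\in\mathcal W$, and set $\eta=W/(B\sqrt m)$.
- **Step 2.** For $t=1,\dots,m$, compute $\Delta_t=\varsigma\big(\mathcal K(x_t,\mathcal O(x_t,w_t))-\mathbf b(x_t,y_t)\big)$. Let $w_{t+1}$ be the projection of $w_t-\eta\Delta_t$ onto $\mathcal W$.
- **Inference.** Given $x$, draw $t\in[m]$ uniformly and return $\mathcal O(x,w_t)$.

This is online gradient descent [12], used as in [13, 14, 15]. What matters is the choice of benchmark.

**Benchmark for MC.** We take $\mathbf b=(1-1/e)\mathcal K(x,y)$, and $\mathcal O$ is greedy.

**Benchmark for SC.** For $v\in y$, let $p_v$ be the number of targets that $v$ covers and no other node of $y$ covers. With $\ln0=-\infty$, set
$$\mathbf b_v=\max\{\tfrac12\ln n,\ \ln p_v\}+3\quad(v\in y),\qquad \mathbf b_v=0\quad(v\notin y).\tag{2}$$
The algorithm $\mathcal O$ minimizes, to additive error $1$, the convex function
$$\Phi(z)=\sum_{v}w'_vz_v+\sum_u e^{-z(N(u))}\min_{v\in N(u)}w'_v\qquad\text{over }z\in[0,\ln n]^L.\tag{3}$$
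It picks each node $v$ independently with probability $1-e^{-z_v}$. It then adds a cheapest neighbor of each uncovered target.

### 3.2 Generalization bounds

**Theorem 1.** *(i) For MC and any $\epsilon>0$, the solver has ratio at least $(1-1/e)^2-\epsilon$. It is efficient, with polynomial dependence on $1/\epsilon$.*

*(ii) For SC, the solver is efficient and has ratio at most $\frac58\ln^2n+\frac72\ln n+4$.*

Two observations explain the constant $\frac58$. First, if a target is covered twice by the training solution, its two nodes can split the $\ln n$ rounding overhead. Second, a node picked when $n^s$ targets remain has at most $n^s$ private targets. Greedy spends at most about $\mathrm{OPT}\cdot\ln n\,ds$ at scale $s$, and $\int_0^1\max\{\frac12,s\}\,ds=\frac58$.

The next result gives three ways to avoid the loss.

**Theorem 2.** *(i) If the picks in each training solution are listed in order, an efficient learner reproduces the greedy solution with probability at least $1-d/(m+1)$.*

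*(ii) Without the order, a learner with unbounded time reproduces it with probability at least $1-\epsilon$, using $O((d\ln(W+1)+\ln\frac1\epsilon)/\epsilon)$ samples.*

*(iii) For MC, if the training sets are produced by convex rounding [23] with additive accuracy $\epsilon$, an efficient learner has ratio at least $1-1/e-3\epsilon$.*

## 4 Hardness of learning

This section states the main results, which show that both parts of Theorem 1 are optimal. Probabilities are over the samples, the test input and the learner's coins. The bounds apply both to the ratio (1) and to the average per-input ratio used in [1]. They hold under every tie-breaking rule.

### 4.1 Maximum coverage

**Theorem 3.** *Assume that one-way functions exist. For each $\epsilon>0$ there are a constant $W$ and a sequence of graphs with the following property. For every efficient learner and every sufficiently large graph in the sequence, there are $w$ and $\mathcal D$ such that*
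$$\Pr\Big[F(x,\hat y,w)\ge\big((1-1/e)^2+\epsilon\big)\,\mathrm{OPT}(x)\Big]\le\epsilon .$$
*Moreover, $\mathrm{OPT}$ varies by only a factor $1+o(1)$ on the support of $\mathcal D$.*

**Instance construction.** Greedy must be better than every efficient learner and, on the same input, as far from optimal as it can ever be.

To make greedy strong, each input contains a hard covering instance and an encryption of a perfect cover. The key is stored in $w$. Greedy evaluates the decryption circuit by choosing, for each wire, which of two nodes to pick first. It then takes the perfect cover. Finally it picks all the remaining wire nodes, which erases the computation from its output.

To make greedy weak, we arrange copies of the hard instance in the classical bad example for greedy. There greedy takes rows of decreasing weight, while the optimum takes columns. The ranking of the rows and the identity of the useful columns are further secrets, and they leave no trace in the data.

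**Remark 1.** In the stochastic set cover model of [1], each edge appears independently with an unknown probability. Theorem 3 holds in that model. Replace each target $u$ by $W$ twins. Give probability one to the edges of $w_u$ of the twins, and probability zero to the edges of the others.

### 4.2 Set cover

**Theorem 4.** *Assume that one-way functions exist. For each $\epsilon>0$ there is a sequence of sizes $n\to\infty$, with $|L|$ and $W$ polynomial in $n$, that has the following property. For every efficient learner and every sufficiently large $n$ in the sequence, there are $w$ and $\mathcal D$ such that*
$$\Pr\Big[\hat y\text{ is a cover and }w(\hat y)\le(\tfrac58-\epsilon)\ln^2n\cdot\max_{x'\in\operatorname{supp}\mathcal D}\mathrm{OPT}(x')\Big]\le\epsilon .$$

**Instance construction.** The nodes form symmetric groups, one of which is secretly expensive. At each scale $s$, every group has its own hard instance of size about $n^s$. Every pair of groups also shares a hard instance of size about $n$. The first kind forces overhead $s\ln n$. The second forces overhead $\frac12\ln n$ on all groups but one. These are the two terms in (2).

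## 5 Further discussions

**Related work.** The closest work is [1], from which we take the model and the question. Learning objectives by no-regret updates is standard [13, 14, 15], and Lin and Bilmes [16] learn submodular mixtures with greedy inference. Theorem 1(i) is a direct application of those ideas.

Theorem 2 also uses known methods, and it is included to locate the source of the hardness. Part (i) is the support-constraint argument of [21]; see [22] for generalization bounds in exact inverse optimization. Part (ii) is Occam's razor. Part (iii) uses an algorithm from mechanism design [23]. Fitting submodular parameters to a greedy output was studied in [20].

Joshi et al. [17] show that a demonstrator's value can be matched with a number of samples logarithmic in the size of the reward class. Theorems 3 and 4 give the exact computational limit on this for greedy demonstrators. Intermediate steps are known to make some hard prediction tasks learnable [18, 19]. In our setting every step is shown and only the order is withheld, and the learner may output any good solution. The lower bounds of [27] concern samples of objective values and are information-theoretic.

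The contributions of this paper are Theorems 3 and 4 and the benchmark behind Theorem 1(ii). Their proofs borrow partition systems from [4, 6, 7] and rounding with alteration from [24]. Simulating circuits by greedy procedures is familiar from P-completeness [25], and the use of pseudorandom functions against learners goes back to [11, 26].

**Limitations.** Theorem 1 bounds the ratio of expectations. When $\mathrm{OPT}$ varies widely, we do not prove the same bounds for the average per-input ratio. Theorem 1(i) also assumes that the graph is known, so it does not cover unknown edge probabilities. The hard distributions are artificial, and they say nothing about typical data. Some complexity assumption is necessary, because the learner in Theorem 2(ii) is efficient if P = NP. The thresholds for other teachers, such as local search and primal-dual algorithms, remain open.

# Appendix

## A Proofs

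### A.1 Proof of Theorem 1

We use the following lemma, proved in Sec. A.1.1.

**Lemma 1.** *Suppose that for every $x$ and every $w'\in\mathcal W$,*
$$\varsigma\,\mathbb E\big[F(x,\mathcal O(x,w'),w')-w'^{\mathsf T}\mathbf b(x,y)\big]\ge-\epsilon_0,$$
*where the expectation is over the coins of $\mathcal O$ and the teacher's solution $y$ to $x$. Then the solver satisfies*
$$\varsigma\,\mathbb E\big[F(x,\hat y,w)-w^{\mathsf T}\mathbf b(x,y)\big]\ge-\epsilon_0-dWB/\sqrt m .$$

**Part (i).** The greedy guarantee under $w'$ gives the hypothesis with $\epsilon_0=0$. The guarantee under $w$ gives $w^{\mathsf T}\mathbf b\ge(1-1/e)^2\mathrm{OPT}(x)$. Take $m\ge(dW/\epsilon)^2$ and recall that $\mathrm{OPT}\ge1$.

**Part (ii).** We first check the hypothesis. The function $\Phi$ is convex with polynomially bounded gradient, so $\mathcal O$ runs in polynomial time. The random picks miss a target $u$ with probability $e^{-z(N(u))}$. Hence the expected cost of $\mathcal O$ is at most $\min\Phi+1$.

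Given a cover $y$, put $z_v=\mathbf b_v-3$ for $v\in y$, and $z_v=0$ otherwise. Consider the second sum in (3).

- The private targets of $v\in y$ contribute at most $p_ve^{-z_v}w'_v\le w'_v$.
- Every other target has $z(N(u))\ge\ln n$, so it contributes at most $w'(y)/n$.

Since $w'(y)\ge1$, we get $\min\Phi+1\le w'^{\mathsf T}z+3w'(y)=w'^{\mathsf T}\mathbf b$. The hypothesis therefore holds with $\epsilon_0=0$ and $B=\ln n+3$.

It remains to bound $w^{\mathsf T}\mathbf b$ when $y$ is the greedy solution. Suppose that the $i$-th pick $v_i$ covers $n_i$ of the $r_i$ targets that remain. An optimal cover contains a node of score at least $r_i/\mathrm{OPT}(x)$, so $w_{v_i}\le\mathrm{OPT}(x)\,n_i/r_i$. Also $p_{v_i}\le n_i\le r_i$.

Let $\psi(t)=\max\{\frac12\ln n,\ln t\}+3$. The function $\psi(t)/t$ decreases for $t\ge1$, so
$$\frac{w^{\mathsf T}\mathbf b}{\mathrm{OPT}(x)}\le\sum_i n_i\frac{\psi(r_i)}{r_i}\le\sum_{t=1}^n\frac{\psi(t)}t\le\psi(1)+\int_1^n\frac{\psi(t)}t\,dt=\frac58\ln^2n+\frac72\ln n+3 .$$
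Taking $m\ge(dWB)^2$ completes the proof. ∎

#### A.1.1 Proof of Lemma 1

Projection does not increase the distance to $w$, so
$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2-2\eta(w_t-w)^{\mathsf T}\Delta_t+\eta^2dB^2 .$$
Summing over $t$ gives $\sum_t(w_t-w)^{\mathsf T}\Delta_t\le dWB\sqrt m$. Since $w_t$ is independent of the $t$-th sample, the hypothesis gives $\mathbb E[w_t^{\mathsf T}\Delta_t]\ge-\epsilon_0$. The quantity to be bounded equals $\frac1m\sum_t\mathbb E[w^{\mathsf T}\Delta_t]$, and the claim follows. ∎

### A.2 Proof of Theorem 2

**Part (i).** The order determines the uncovered targets at each step. Let $U_v$ be the set of uncovered targets adjacent to $v$. When $v$ is picked and $v'$ is another unpicked node, impose
$$w'(U_v)\ge w'(U_{v'})+\mathbb 1[v'<v]\quad\text{(MC)},\qquad |U_v|\,w'_{v'}\ge|U_{v'}|\,w'_v+\mathbb 1[v'<v]\quad\text{(SC)}.$$
Sample $i$ thus defines a polytope $V_i\subseteq\mathcal W$. It contains $w$, because $w$ is integral. Every point of $V_i$ makes greedy reproduce the $i$-th sequence. The learner runs greedy with the lexicographically least point of $\bigcap_{i\le m}V_i$, found by linear programming.

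Treat the test input as sample $m+1$, and let $\hat w$ be the least point of $\bigcap_{i\le m+1}V_i$. The points of $\mathcal W$ that are lexicographically below $\hat w$ form a convex set disjoint from this intersection. By Helly's theorem, at most $d$ of the $V_i$ already exclude that set. Hence there are at most $d$ samples whose removal changes $\hat w$. By exchangeability, the test sample is one of them with probability at most $d/(m+1)$. Otherwise the learner's point is $\hat w$, which lies in $V_{m+1}$.

**Part (ii).** Run greedy with any integral parameter vector that reproduces all the training sets. The probability that some vector with error above $\epsilon/2$ is consistent is at most $(W+1)^de^{-\epsilon m/2}$. This is at most $\epsilon/2$ for the stated $m$.

**Part (iii).** Convex rounding maximizes, to additive error $\epsilon$, the concave function
$$\sum_{u\in R^*}w_u\big(1-(1-z(N(u)))^k\big)$$
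over probability vectors $z$ on $L$. It returns the set formed by $k$ independent draws from $z$, whose expected value is the displayed function. Taking $z$ uniform on an optimal solution shows that the maximum is at least $(1-1/e)\mathrm{OPT}(x)$.

Let $\mathcal O$ be this algorithm, and let $\mathbf b=\mathcal K$. The teacher's $z$ is feasible under every $w'$, so Lemma 1 applies with $\epsilon_0=\epsilon$. Take $m\ge(dW/\epsilon)^2$. ∎

### A.3 Tools for the lower bounds

This section states three lemmas, which are proved in Sec. A.6. Throughout, $\lambda\to\infty$ is the security parameter.

**Projection games.** A game $\mathcal G$ consists of a biregular bipartite multigraph with sides $A$ and $A'$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\sigma$ satisfies $e=(a,a')$ if $\pi_e(\sigma(a))=\sigma(a')$. The *value* of the game is the largest fraction of edges that one labeling satisfies. Write $\ell=|A|$ and $I=A\times\Sigma$.

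**Fact** ([8]; [9] and [5, Corollary 1.4]). *Let $\gamma>0$ be a constant, or let $\gamma=(\ln\lambda)^{-3}$. There is a polynomial-time map from formulas of size $\mathrm{poly}(\lambda)$ to games. It sends satisfiable formulas to games of value $1$, and unsatisfiable formulas to games of value at most $\gamma$. For constant $\gamma$, the alphabet has constant size.*

Biregularity loses no generality. Give each vertex one copy per incident edge, and spread each constraint evenly over the pairs of copies of its endpoints. This preserves the value and equalizes the weighted degrees. Integrality of bipartite flows then lets us round the weights to polynomial multiplicities with equal degrees. Satisfiability is preserved, and the value changes by an arbitrarily small inverse polynomial.

**Set systems.** Fix a constant integer $D\ge3$, identify $[D]$ with $\mathbb Z_D$, and let $\theta=D/(D-1)$. A *star* is a tuple $h=(e_1,\dots,e_D)$ of edges with a common endpoint in $A'$. Let $a_i$ be the endpoint of $e_i$ in $A$.

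Let $Z\subseteq\mathbb Z_D^\Sigma$ be nonempty and closed under adding constants. The universe $U$ consists of all pairs $(h,z)$ with $h$ a star and $z\in Z$. For $(a,\tau)\in I$, put
$$S_{a,\tau}=\{(h,z):\ a_i=a\text{ and }z(\pi_{e_i}(\tau))=i\text{ for some }i\}.$$
The *width* of this system is $|U|/\ell$.

**Lemma 2.** *Every set has size at most the width. If $\sigma$ satisfies all edges, the sets $S_{a,\sigma(a)}$ partition $U$, and each has size equal to the width. If instead the game has value at most $\gamma$, the following hold for every integer $q\ge1$.*

*(a) For $Z=\mathbb Z_D^\Sigma$, any $\beta\ell$ sets cover at most a $1-e^{-\beta}+\delta$ fraction of $U$, where $\delta=\frac1{D-1}+\theta^{-q}+D^2q^2\gamma$.*

*(b) There is a choice $Z=Z_q$ for which every cover of $U$ uses at least $(1-D^2q^2\gamma)\,q\ell/D$ sets. It depends only on $D$, $\Sigma$ and $q$, and $|Z_q|\le D\lceil\theta^q(q\ln(1+D|\Sigma|)+1)\rceil$.*

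**Records.** Fix a pseudorandom generator from $\lambda$ bits to $2\lambda$ bits. For a string of length $2\lambda$, apply the Fact to a formula stating that the string is in the generator's range. A random output of the generator then gives a random game of value $1$.

Condition this distribution on the most likely *shape*, meaning the sizes of $A$, $A'$, $\Sigma$ and the edge set. There are polynomially many shapes, so this event has inverse-polynomial probability. For each game in the support, fix a satisfying labeling $\sigma$. Call $P=\{(a,\sigma(a)):a\in A\}$ its set of *planted* indices.

Let $\mathrm{PRF}_\kappa:\{0,1\}^\lambda\to\{0,1\}^I$ be a pseudorandom function with key $\kappa\in\{0,1\}^\lambda$. A *record* under $\kappa$ is a triple $(\mathcal G,\xi,P)$, where $\mathcal G$ is drawn as above and
$$\xi=(s,\ \mathrm{PRF}_\kappa(s)\oplus\mathbb 1_P)\qquad\text{for a uniform }s\in\{0,1\}^\lambda .$$

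**Lemma 3.** *Let $\kappa$ be uniform. Consider a randomized polynomial-size circuit that receives polynomially many independent records under $\kappa$, together with the part $(\mathcal G,\xi)$ of one further record. Suppose that the circuit never accepts when $\mathcal G$ has value at most $\gamma$, whatever its other inputs are. Then it accepts with probability $o(1)$.*

**The self-erasing circuit.** Consider a NAND circuit that computes $\mathbb 1_P$ from $\kappa$, with the bits of $\xi$ as constants. Only these constants depend on the record. Number its wires $1,\dots,g$ in topological order, so that $g\ge\lambda$. Let $\chi_i$ be the value of wire $i$. Each $\iota\in I$ has its own output wire $o(\iota)$.

We attach a gadget to a covering instance in which some nodes are declared *steered*. Each steered node has an index in $I$, and at most $t$ steered nodes share an index. A steered node is *planted* if its index is in $P$. Let $Q=4g+t$, and let $\Theta,\Pi\ge1$ be integers.

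The gadget has two *wire nodes* $v_i^0,v_i^1$ for each wire, and the following targets. Costs and weights are $1$ unless stated otherwise.

1. **Clock.** There are $\Theta+5(g-i+1)$ targets adjacent to exactly $v_i^0$ and $v_i^1$.
2. **Incoming targets of wire $i$.**
   - If $i$ is the constant $b$, one target is adjacent only to $v_i^b$.
   - If $i$ is a key bit, each of $v_i^0$ and $v_i^1$ has one private target. In MC, the target of $v_i^{1-\chi_i}$ has weight $0$. In SC, the node $v_i^{1-\chi_i}$ has cost $2$.
   - If $i$ is the NAND of $j$ and $j'$, one target is adjacent only to $v_i^0$. Two targets are shared by $v_i^1$ and $v_j^1$, and two more by $v_i^1$ and $v_{j'}^1$. The shared targets count as *outgoing* targets of $v_j^1$ and $v_{j'}^1$, respectively.
3. **Hints.** Each steered node with index $\iota$ shares one target, its *hint*, with $v_{o(\iota)}^0$. Hints count as outgoing targets of that wire node.
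4. **Padding.** Each wire node has at most $Q$ outgoing targets. Give it enough further private targets that its outgoing and padding targets number exactly $\Pi+Q$.

The graph of the gadget depends only on $\xi$. The key enters only through the unknown parameters.

**Lemma 4.** *Suppose that every node other than a wire node has initial score at most $\Theta$. Then the first $g$ picks of greedy are $v_1^{\chi_1},\dots,v_g^{\chi_g}$. At that point, the hint of a steered node is uncovered exactly when the node is planted. From then until it is picked, each remaining wire node has uncovered weight between $\Pi$ and $\Pi+Q+4$.*

### A.4 Proof of Theorem 3

**Parameters.** Let $r$ be a large constant integer. Choose constants $D$, then $q$, then $\gamma$, so that $\delta\le1/r$ in Lemma 2(a). Put
$$\omega_p=r^{r-p}(r-1)^{p-1}\quad(p\in[r]),\qquad\rho=(r-1)^r .$$
Downward induction on $p$ gives
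$$\rho+\sum_{p'\ge p}\omega_{p'}=r\omega_p .\tag{4}$$
For $p=1$, both sides equal $r^r$. Let $T=g^2$ and $t=Tr$, so that $Q=4g+Tr$.

**Inputs.** Given a record, form the system of Lemma 2(a). Duplicate all its points equally so that its width $\nu$ is at least $Q+5$. Make $T$ disjoint $r\times r$ grids. Each cell of each grid holds its own copy of $U$ as targets. Each grid has two kinds of nodes.

- A *row node* $(j,\iota)$, for $j\in[r]$ and $\iota\in I$, covers $S_\iota$ in every cell of row $j$. It is steered, with index $\iota$.
- A *column node* $(j',\iota,c)$, for $j',c\in[r]$ and $\iota\in I$, covers $S_\iota$ in every cell of column $j'$. It also has $\nu$ private *bonus* targets of type $c$.

Attach the gadget with $\Theta=\nu r^r+1$ and $\Pi=\nu\rho+1$. The budget is $k=Tr\ell+2g$. The input depends only on $(\mathcal G,\xi)$, and $\mathcal D$ is its distribution under $\kappa$.

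**Weights.** Independently choose a uniform key $\kappa$, a uniform permutation $\mathrm{rk}$ of $[r]$, and a uniform $c^*\in[r]$. Targets in row $j$ of any grid have weight $\omega_{\mathrm{rk}(j)}$. Bonus targets have weight $\rho$ if their type is $c^*$, and weight $0$ otherwise. Thus $W=r^r$ suffices.

All these inputs fit in one fixed graph of polynomial size. Every target has at most $(r+1)D|\Sigma|$ neighbors, which is a constant. Its weight is determined by a public class: its row, its bonus type, its key bit and side, or "unit weight". Let $R$ contain polynomially many targets for each class and each possible neighborhood of at most that size. An input is then a canonically chosen set $R^*\subseteq R$, and one vector $w$ serves all inputs.

**The greedy solution.** By (4), every row or column node has initial score at most $\Theta$, so Lemma 4 applies.

Suppose that only planted row nodes have been picked since the first $g$ steps, and that some remain. Let $p$ be the least rank of a row containing an unpicked planted node. The planted sets partition $U$, so that node has score exactly $r\nu\omega_p+1$, and all rows of smaller rank are fully covered. The competing nodes have smaller scores.

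- A non-planted row node has lost its hint, so its score is at most $r\nu\omega_p$.
- A column node has score at most $\nu(\rho+\sum_{p'\ge p}\omega_{p'})=r\nu\omega_p$.
- A wire node has score at most $\Pi+Q+4\le\nu(\rho+\omega_r)=r\nu\omega_r$.

Hence greedy next picks all $Tr\ell$ planted row nodes. After that, row nodes have score $0$, and column nodes have score at most $\nu\rho<\Pi$. The last $g$ picks are therefore the remaining wire nodes.

The output consists of all wire nodes and all planted row nodes. As a set, it is determined by $P$. So the learner's whole view can be computed from the training records and the pair $(\mathcal G,\xi)$ of the test record. In particular, the records and $\hat y$ are jointly independent of $(\mathrm{rk},c^*)$.

**The optimum.** Let $\Gamma=Tr\ell\,\nu r^r$. The column nodes with $\iota\in P$ and $c=c^*$ have disjoint neighborhoods, each of weight $\nu r^r$. There are $Tr\ell$ of them, so $\mathrm{OPT}\ge\Gamma$.

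The grids have total weight $\Gamma(1-\rho/r^r)$. Any solution collects bonus weight at most $k\nu\rho=\Gamma\rho/r^r+o(\Gamma)$. The gadget, including its hints, has weight $O(g\nu r^r)=o(\Gamma)$. Hence $\mathrm{OPT}=(1+o(1))\Gamma$.

**The learner's solution.** For each cell, consider the indices of the nodes of $\hat y$ in its row or column. A circuit can build the learner's view, run the learner, and accept if some cell violates the bound of Lemma 2(a). This circuit never accepts a game of value at most $\gamma$. By Lemma 3, all cells obey the bound with probability $1-o(1)$. Fix records and a solution $\hat y$ for which they do.

Each node meets at most $r$ of the $Tr^2$ cells. The average number of indices per cell is therefore at most $k/(Tr)=(1+o(1))\ell$. Let $f_j$ be the covered fraction of row $j$, taken over all grids. By concavity of $1-e^{-\beta}$,
$$\bar f:=\frac1r\sum_jf_j\le1-\frac1e+\frac1r+o(1).$$

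Put $\alpha_p=\omega_p/r^r\le1/r$. The covered grid weight is $\Gamma X$, where $X=\sum_j\alpha_{\mathrm{rk}(j)}f_j$. The permutation is still uniform, so
$$\mathbb EX=\big(1-(1-1/r)^r\big)\bar f,\qquad\operatorname{Var}X=\frac1{r-1}\sum_p(\alpha_p-\bar\alpha)^2\sum_j(f_j-\bar f)^2\le\frac1{r-1}.$$
By Chebyshev's inequality, $X\le\mathbb EX+r^{-1/4}$ except with probability at most $\sqrt r/(r-1)$.

The type $c^*$ is also still uniform, so the covered bonus weight has mean at most $k\nu\rho/r\le\Gamma/r$. By Markov's inequality, it exceeds $\Gamma/\sqrt r$ with probability at most $1/\sqrt r$.

Thus, except with probability $O(r^{-1/2})+o(1)$,
$$F(x,\hat y,w)\le\big((1-1/e)^2+O(r^{-1/4})+o(1)\big)\Gamma .$$
Take $r$ large in terms of $\epsilon$. Averaging over $(\kappa,\mathrm{rk},c^*)$ gives a fixed pair $(w,\mathcal D)$ as required. ∎

### A.5 Proof of Theorem 4

**Parameters.** Let $D$ and $J$ be large constant integers, and let $\gamma=(\ln\lambda)^{-3}$. Let $T=\lceil C\ln\lambda\rceil$, for a constant $C$ chosen below. Put $t=JT$, so that $Q=4g+JT$.

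Let $\nu$ be the least integer such that $\nu\ge Q(Q+5)$ and, for every $q\le T$, the system built from $Z_q$ has width at most $\nu\theta^q$. By Lemma 2(b), $\nu\le\lambda^{O(1)}$ for large $\lambda$, with an exponent independent of $C$. Put $\nu_q=\lceil\nu\theta^q\rceil$. For $q\le T$ we have
$$\sum_{q'\le q}\nu_{q'}\le D\nu\theta^q+q\le(D+1)\nu_q .\tag{5}$$

**Inputs.** Given a record, let $U_q$ be the system built from $Z_q$, padded to width $\nu_q$. To pad, we add for each $a\in A$ an equal block of new points to all the sets $S_{a,\tau}$. This preserves the size and partition properties of Lemma 2, as well as part (b).

The instance has $J$ groups and $T$ layers. There is a *main node* $(j,q,\iota)$ for each $j\in[J]$, $q\in[T]$ and $\iota\in I$. It is steered, with index $\iota$.

- For each $j$ and $q$, there is a *private* copy of $U_q$. In it, the node $(j,q,\iota)$ covers $S_\iota$.
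- For each unordered pair $\{j,j'\}$ of distinct groups and each $q$, there is a *shared* copy of $U_T$. In it, both $(j,q,\iota)$ and $(j',q,\iota)$ cover $S_\iota$.
- For each $j$, a *shortcut* node $O_j$ covers all the private copies of group $j$.

Attach the gadget with $\Theta=J\nu_T+1$ and $\Pi=1$. Again the input depends only on $(\mathcal G,\xi)$.

For large $\lambda$, there are at most $n:=\lfloor\lambda^{c_0}\theta^T\rfloor$ targets, where $c_0$ is a constant independent of $C$. Since $\ln\theta\le1/(D-1)$, we can choose $C$ so that
$$\ln n\le T/(D-2).\tag{6}$$
All sizes remain polynomial in $\lambda$.

**Costs.** Independently choose a uniform key $\kappa$ and a uniform $j^*\in[J]$. Main nodes cost $Q$ in group $j^*$, and $1$ in the other groups. The shortcut $O_{j^*}$ costs $(D+1)\ell Q$. Every other shortcut has the larger cost $W=\ell QT^2$.

**The greedy solution.** By (5), every main or shortcut node has initial score at most $\Theta$, so Lemma 4 applies.

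Suppose that only planted main nodes have been picked since the first $g$ steps, and that some remain. An unpicked planted node in layer $q$ still has its hint and its part of the private copy. Its score is therefore at least $(\nu_q+1)/Q$. We show that the next pick is again a planted main node.

*Wire nodes* have score at most $Q+5$, which is smaller.

*A shortcut* $O_j$ has score $0$ if group $j$ has no unpicked planted node. Otherwise, let $q$ be the highest layer containing such a node. By (5), the score of $O_j$ is at most $\nu_q/Q$, which is smaller than the score of that node.

*A non-planted node* $(j,q,\iota)$ has score $0$ if all planted nodes of group $j$ and layer $q$ have been picked. Otherwise, for $a\in A$, let $\mu_a$ count the shared copies of group $j$ and layer $q$ in which $S_{a,\sigma(a)}$ is uncovered. In each copy this part is either wholly covered or wholly uncovered. If the planted node $(j,q,(a,\sigma(a)))$ has been picked, then $\mu_a=0$. So the maximum $\mu$ of the $\mu_a$ is attained by an unpicked planted node, which has $\nu_q+\mu\nu_T+1$ uncovered targets. The non-planted node has at most $\nu_q+\mu\nu_T$ uncovered targets, and it has the same cost.

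Hence greedy next picks all planted main nodes. After that, only wire nodes have positive score. Each of them has a private target, so all are picked.

The output set is again determined by $P$. Therefore the records and $\hat y$ are jointly independent of $j^*$.

**The optimum.** Take $O_{j^*}$, the planted nodes of all other groups, and all wire nodes. These form a cover, so on every input
$$\mathrm{OPT}\le(D+1)\ell Q+JT\ell+3g\le(D+2)\ell Q .\tag{7}$$

**The learner's solution.** Let $m_{j,q}$ be the number of main nodes of $\hat y$ in group $j$ and layer $q$. Put
$$\zeta=(1-D^2T^2\gamma)\,\ell/D=(1-o(1))\,\ell/D .$$
If the game had value at most $\gamma$, Lemma 2(b) would force every cover without shortcuts to satisfy
$$m_{j,q}\ge\zeta q\quad\text{and}\quad m_{j,q}+m_{j',q}\ge\zeta T\qquad\text{for all }q\text{ and all }j\ne j'.\tag{8}$$
A circuit can run the learner and test for a violation. By Lemma 3, the probability that $\hat y$ is a cover without shortcuts that violates (8) is $o(1)$. Fix records and a cover $\hat y$ outside this event. The group $j^*$ is still uniform.

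If $\hat y$ contains a shortcut, then it costs at least $W$ with probability at least $1-1/J$.

Otherwise, (8) holds. In each layer, at most one group has $m_{j,q}<\zeta T/2$. By Markov's inequality, with probability at least $1-1/\sqrt J$, the group $j^*$ is this exception in at most $T/\sqrt J$ layers. In those layers we still have $m_{j^*,q}\ge\zeta q$. Hence
$$w(\hat y)\ge Q\zeta\Big(\sum_{q=1}^T\max\{q,T/2\}-\frac{T^2}{2\sqrt J}\Big)\ge Q\zeta T^2\Big(\frac58-\frac1{2\sqrt J}\Big).$$

The right-hand side is less than $W$, so this bound holds in both cases. By (6) and (7), except with probability $1/\sqrt J+o(1)$, either $\hat y$ is not a cover or
$$\frac{w(\hat y)}{\max_{x'}\mathrm{OPT}(x')}\ge(1-o(1))\Big(\frac58-\frac1{2\sqrt J}\Big)\frac{(D-2)^2}{D(D+2)}\ln^2n .$$
Take $D$ and $J$ large in terms of $\epsilon$, and fix $(\kappa,j^*)$ by averaging. ∎

### A.6 Proofs of the tools

#### A.6.1 Proof of Lemma 2

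For a uniform star, each $e_i$ is a uniform edge, so each $a_i$ is uniform in $A$. For a uniform $z\in Z$, each $z(\tau)$ is uniform in $\mathbb Z_D$. A union bound over $i$ gives $|S_{a,\tau}|\le|U|/\ell$.

Suppose that $\sigma$ satisfies all edges, and let $h$ be a star with center $a'$. Then $(h,z)\in S_{a,\sigma(a)}$ exactly when $a=a_i$ for $i=z(\sigma(a'))$. So these $\ell$ sets partition $U$, and each has size exactly $|U|/\ell$.

Now suppose that the value is at most $\gamma$, and fix a family of $\beta\ell$ indices. Let $\Lambda_a$ be the set of labels paired with $a$ in this family. Put $M_h=\sum_i|\Lambda_{a_i}|$, so that $\mathbb E_hM_h=D\beta$. Say that $h$ *clashes* at $(i,i')$, where $i\ne i'$, if $\pi_{e_i}(\Lambda_{a_i})$ meets $\pi_{e_{i'}}(\Lambda_{a_{i'}})$. We claim that
$$\Pr_h[\,h\text{ clashes and }M_h\le q\,]\le D^2q^2\gamma .\tag{9}$$

To see this, label each $a\in A$ by a uniform element of $\Lambda_a$. For each $a'\in A'$, independently choose a uniform incident edge $e=(a,a')$ and a uniform $\tau\in\Lambda_a$, and label $a'$ by $\pi_e(\tau)$. Use arbitrary labels when a list is empty. For any fixed $(i,i')$, the expected fraction of satisfied edges is at least
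$$q^{-2}\Pr_h[\,h\text{ clashes at }(i,i')\text{ and }M_h\le q\,].$$
This fraction is at most $\gamma$, and summing over $(i,i')$ proves (9).

If $h$ does not clash, define a partial map $\varphi$ from $\Sigma$ to $\mathbb Z_D$ by sending $\pi_{e_i}(\Lambda_{a_i})$ to $i$. Its domain has size at most $M_h$. The point $(h,z)$ is uncovered exactly when $z$ *avoids* $\varphi$, meaning that it differs from $\varphi$ at every point of the domain.

**Part (a).** A uniform $z$ avoids $\varphi$ with probability at least $\theta^{-M_h}$. By (9), the uncovered fraction is at least $\mathbb E_h\theta^{-M_h}-\theta^{-q}-D^2q^2\gamma$. Jensen's inequality gives
$$\mathbb E_h\theta^{-M_h}\ge\theta^{-D\beta}\ge e^{-\beta}e^{-\beta/(D-1)}\ge e^{-\beta}-\frac1{D-1}.$$

**Part (b).** There are at most $(1+D|\Sigma|)^q$ partial maps with domain of size at most $q$. A uniform vector avoids any given one with probability at least $\theta^{-q}$. Draw $\lceil\theta^q(q\ln(1+D|\Sigma|)+1)\rceil$ independent vectors. By a union bound, with positive probability every such map is avoided by one of them. Fix such a draw, and let $Z_q$ be its closure under adding constants.

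If the family covers $U$, then every star with $M_h\le q$ must clash. By (9), $D\beta=\mathbb E_hM_h\ge q(1-D^2q^2\gamma)$. ∎

#### A.6.2 Proof of Lemma 3

First replace $\mathrm{PRF}_\kappa$ by a uniformly random function. This changes the acceptance probability negligibly. Otherwise, we could fix all the games and planted sets as advice and obtain a polynomial-size distinguisher for the pseudorandom function.

Suppose that there are $m$ complete records. Except with probability at most $m2^{-\lambda}$, the string $s$ of the last record differs from those of the others. Its pad is then uniform and independent of everything else. So, up to this error, the last game $\mathcal G$ is independent of all the other inputs to the circuit.

In this independent experiment, fix the other inputs and the coins so as to maximize the acceptance probability $p$. This gives a polynomial-size circuit whose only input is a game. Let it reject games of any other shape, and compose it with the map from strings of length $2\lambda$ to games.

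The resulting circuit accepts a random output of the generator with probability at least $p/\mathrm{poly}(\lambda)$. It rejects every string outside the generator's range, so it accepts a uniform string with probability at most $2^{-\lambda}$. Hence $p$ is negligible. ∎

#### A.6.3 Proof of Lemma 4

We use induction on $i$. Suppose that the first $i-1$ picks are as claimed. For every $i'\ge i$, the clock, outgoing and padding targets of wire $i'$ are all uncovered. So each node of wire $i'$ has uncovered weight
$$\Theta+5(g-i'+1)+\Pi+Q+(\text{its uncovered incoming weight}),$$
and the last term lies between $0$ and $4$.

An unpicked node of an earlier wire has lost its clock targets, so its score is at most $\Pi+Q+4$. Nodes other than wire nodes have score at most $\Theta$. The node $v_i^{\chi_i}$ has cost $1$, so it has a strictly higher score than every node outside wire $i$.

It remains to compare the two nodes of wire $i$. For a constant or a key bit, $v_i^{\chi_i}$ wins by construction. For the NAND of $j$ and $j'$, the uncovered incoming weight is $1$ for $v_i^0$, and it is $2(1-\chi_j)+2(1-\chi_{j'})$ for $v_i^1$. So $v_i^0$ wins if $\chi_j=\chi_{j'}=1$, and $v_i^1$ wins otherwise. This completes the induction.

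After these $g$ picks, the hint of a node with index $\iota$ is covered exactly when $\chi_{o(\iota)}=0$, that is, when $\iota\notin P$. Each remaining wire node has lost its clock targets, so its uncovered weight is at most $\Pi+Q+4$. It keeps at least $\Pi$ private padding targets until it is picked. ∎
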